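# Beyond Finite Entropy: Sharp Penalty Limits for Reference-Guided Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft Schrödinger bridge replaces the terminal constraint by a penalty of weight $\eta$. The penalty-limit theorem for HyRef-SB gives endpoint error $O(1/\eta)$ and weak convergence of path laws, provided the targets can be reached with finite entropy. This excludes empirical and lower-dimensional targets. For smooth reference diffusions, we remove that hypothesis and prove convergence to a generalized bridge. We then find worst-case rates for the kernel–Sinkhorn penalty of HyRef-SB on bounded data in dimension $d$. For arbitrary targets, the endpoint error and the squared total-variation error before the terminal time are $O(\log\eta/\eta)$. When $d\ge15$, neither logarithm can be removed, and the endpoint rate $O(1/\eta)$ fails for a generic target. For targets with bounded Fisher information, the endpoint error is $O(\eta^{-1-2/(d+3)})$ and the squared Hellinger error of the whole path law is $O(\eta^{-2/(d+3)})$. Both exponents are optimal in every dimension.

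## 1 Introduction

HyRef-SB (Anonymous, 2027) steers a reference diffusion on a hyperbolic–Euclidean product toward several targets. Its objective adds an endpoint discrepancy $\mathcal D$ to an entropic path cost $F$. Theorem 5.4 of that paper describes the limit of large penalty weight. If a law $P^\dagger$ meets all targets and has finite cost, every minimizer of $F+\eta\mathcal D$ up to an error $\gamma$ satisfies
$$\mathcal D(P)\le \frac{F(P^\dagger)+\gamma}{\eta}.$$
Moreover, these laws converge weakly to the hard-constrained bridge as $\eta\to\infty$ and $\gamma\to0$.

Two questions remain. First, no such $P^\dagger$ exists for a singular target, and the entropy compactness used in the proof is then lost. Second, even for regular targets, the theorem gives no rate for the path law.

We make three contributions. First, we establish the penalty limit without finite-entropy feasibility, with total-variation convergence before the terminal time. Second, we replace $F(P^\dagger)$ by $\beta d\log\eta+C$, where $\beta$ is the entropy weight, uniformly over bounded targets. We derive the corresponding path rate and show that both rates are optimal for $d\ge15$. This range includes the 30- and 50-dimensional cellular tasks of HyRef-SB. Third, under a Fisher-information bound, we improve the power of $\eta$ and obtain an optimal rate on the whole path space.

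## 2 Related Work

**Soft constraints.** Garg et al. (2024) study a relative-entropy penalty. Ma et al. (2025) obtain linear rates for penalties that dominate the pointwise difference of densities, a property that kernel and Sinkhorn penalties lack. For maximum mean discrepancy (MMD), Nakano (2023) proves convergence of the values and vanishing of the weighted penalty.

The closest work is Boutayeb & Missaoui (2026), on mean-field control on the torus with a smooth-cost Sinkhorn penalty. They prove convergence for reachable targets and consistency of terminal laws for empirical targets. They also obtain an $O(\eta^{-2})$ endpoint rate, assuming a classical solution of the hard problem and a source condition on its terminal multiplier. Our rates require neither assumption and allow vanishing or singular targets.

**Singular targets.** Jiang et al. (2026) treat quadratic transport penalties with finitely supported marginals. They identify the limiting static coupling and a $d\log\eta$ divergence of the value. Proposition 5.3 is a counterpart for our penalty. Theorem 5.4 shows that general targets behave differently from finitely supported ones. Our limiting object combines the couplings of Ghosal et al. (2022) with reference bridges, as Pooladian & Niles-Weed (2024) do for Brownian motion.

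**Stability and regularization.** We use the contraction method for Schrödinger potentials (Deligiannidis et al., 2024). Stability in negative Sobolev norms for smooth costs appears in Chizat (2023) and Carlier et al. (2024). Our lower bound on the Sinkhorn divergence starts from an inequality of Séjourné et al. (2019). The upper bound in Theorem 5.5 follows the idea of approximate source conditions (Burger & Osher, 2004; Hofmann, 2006), with an explicitly constructed multiplier.

## 3 Preliminaries

The HyRef-SB decoder is a diffeomorphism onto $\mathbb R^d$ and preserves path entropy. We therefore work in decoded coordinates.

Each label $k\in\{1,\dots,K\}$ has a weight $\pi_k>0$, a source $\nu^k$, a target $\mu^k$, and a reference diffusion $R^k$ started from $\nu^k$. The weights sum to one. Let $\mathcal P_0$ be the set of labeled path laws $P=(\pi_kP^k)_k$ with these sources, and let $\rho^k$ be the terminal marginal of $P^k$.

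For $\beta>0$, $\lambda_V\ge0$, and a continuous state cost $V\ge0$, put
$$A_t=\exp\Big(-\frac{\lambda_V}{\beta}\int_0^tV(s,Z_s,k)\,ds\Big),\qquad \widetilde R^k=A_1R^k .$$
Relative entropy plus expected state cost is then
$$F(P)=\beta\sum_k\pi_k\,\mathrm{KL}(P^k\|\widetilde R^k)\ge0,$$
where $\mathrm{KL}(P\|\widetilde R)=\mathbb E_P\log(dP/d\widetilde R)$ also for subprobabilities $\widetilde R$.

The endpoint discrepancy of HyRef-SB is
$$\mathcal D(P)=(1-\alpha)\sum_k\pi_ke_k+\alpha\max_ke_k,\qquad e_k=e(\rho^k,\mu^k),\qquad e=\lambda_1\mathrm{MMD}^2+\lambda_2S_\varepsilon. \tag{1}$$
Here $\alpha\in[0,1]$, $\lambda_1,\lambda_2\ge0$, and the MMD kernel is a finite positive sum of Gaussians. For fixed $\varepsilon>0$,
$$\mathrm{OT}_\varepsilon(\rho,\mu)=\min_{\Gamma\in\Pi(\rho,\mu)}\Big\{\int|x-y|\,d\Gamma+\varepsilon\,\mathrm{KL}(\Gamma\|\rho\otimes\mu)\Big\},$$
$$S_\varepsilon(\rho,\mu)=\mathrm{OT}_\varepsilon(\rho,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\rho,\rho)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu).$$
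We set $S_\varepsilon=\infty$ if a first moment is infinite, and omit this term when $\lambda_2=0$. Note that $\sum_k\pi_ke_k\le\mathcal D\le\max_ke_k$.

Write $J_\eta=F+\eta\mathcal D$ and $v(\eta)=\inf_{\mathcal P_0}J_\eta$. A *$\gamma$-minimizer* satisfies $J_\eta(P)\le v(\eta)+\gamma$. We write $\mathrm{TV}_\tau$ for total variation restricted to the label and the path on $[0,\tau]$. The squared Hellinger distance $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is at most $\mathrm{KL}(P\|Q)$.

## 4 Generalized Bridges: Reference Regularity and Singular Targets

We suppress the label when it is fixed. The following assumption is in force throughout.

**Assumption 4.1** (Regular reference)**.** For $0\le s<1$, the kernel $\mathbb E_{s,z}[A_1/A_s;\,Z_1\in dy]$ has a positive density $p_s(z,y)$, continuous in $(s,z,y)$ and smooth in $y$. For every compact set $B$:

1. For each $s$, every $y$-derivative of $p_s$, including order zero, is bounded on $\mathbb R^d\times B$.
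2. For each $\delta>0$, $\sup\{p_s(z,y):y\in B,\ |z-y|\ge\delta\}\to0$ as $s\uparrow1$.

This holds for every nonexplosive elliptic diffusion with smooth coefficients and smooth $V\ge0$. In particular, it covers the hyperbolic references with smooth drift and support cost. Smoothness and positivity are classical. The weighted density from $(s,z)$ solves the forward equation and has mass at most one at each time, so interior parabolic estimates give property 1. On a ball avoiding $z$, its extension by zero to times before $s$ is still a solution, with space-time $L^1$ norm at most $1-s$. The same estimates then give property 2.

Put $p=p_0$. We use the following results of Ghosal et al. (2022, Theorems 1.3–1.4, Proposition 2.2, Corollary 2.6). Any probability measures $\nu,\mu$ on $\mathbb R^d$ have a unique coupling of the form
$$\Gamma(\nu,\mu)=a(x)p(x,y)b(y)\,\nu(dx)\mu(dy),\qquad a,b>0.$$
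It depends weakly continuously on its marginals. It also minimizes entropy relative to $\nu(dx)p(x,y)\,dy$ whenever that minimum is finite. Their normalization $p\le1$ is obtained by multiplying $p$ by positive continuous functions of $x$ and of $y$.

Appendix A.1 constructs the bridge $R^{x,y}$ of $\widetilde R$ for every pair of endpoints. Define
$$\mathrm{SB}(\mu)=\int R^{x,y}\,d\Gamma(\nu,\mu),\qquad P_*=\big(\pi_k\,\mathrm{SB}^k(\mu^k)\big)_k .$$
This law exists for all targets. If the hard problem has finite value, the entropy chain rule shows that $P_*$ is its minimizer.

## 5 Theoretical Analysis: Limits, Rates, and Optimality

Proofs are given in Appendices A–D. The first result allows unbounded supports and general penalties.

**Theorem 5.1** (Penalty limit without finite-entropy feasibility)**.** *Let $\mathcal D\ge0$ be a function of the terminal marginals. Assume that $\mathcal D(P_n)\to0$ forces $\rho_n^k\Rightarrow\mu^k$ for every $k$, and that*
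$$\inf\{\mathcal D(P):P\in\mathcal P_0,\ F(P)<\infty\}=0.$$
*If $\eta_n\to\infty$, $\gamma_n\to0$, and $P_n$ is a $\gamma_n$-minimizer of $J_{\eta_n}$, then*
$$P_n\Rightarrow P_*,\qquad \mathrm{TV}_\tau(P_n,P_*)\to0\quad\text{for every }\tau<1 .$$
*For the penalty (1) with $\lambda_1+\lambda_2>0$, both assumptions hold unless $J_1$ is identically infinite.*

The restriction $\tau<1$ is necessary, since finite-cost laws have absolutely continuous terminal marginals.

For the remaining results, $\mathcal D$ is given by (1) with $\lambda_2>0$, and $\eta\ge2$. Sources and targets are supported in a fixed closed ball $B$. The paths and terminal marginals of competitors are unrestricted. Unless stated otherwise, constants are independent of the targets, $\eta$, and $\gamma$.

**Theorem 5.2** (Uniform rates for arbitrary targets)**.** *We have $v(\eta)\le\beta d\log\eta+C$. Every $\gamma$-minimizer satisfies, for each $\tau<1$,*
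$$\mathcal D(P)\le\frac{\beta d\log\eta+C+\gamma}{\eta},\qquad \mathrm{TV}_\tau(P,P_*)^2\le C_\tau\Big(\frac{\log\eta}{\eta}+\gamma\Big).$$

The coefficient $\beta d$ in the value bound is attained by empirical targets.

**Proposition 5.3** (Empirical targets)**.** *For finitely supported targets, $v(\eta)=\beta d\log\eta+O(1)$, and $1$-minimizers satisfy $\mathcal D(P)\asymp1/\eta$. The constants may depend on the targets.*

One might therefore expect that the logarithm in the endpoint bound can always be removed. It cannot.

**Theorem 5.4** (The logarithm is necessary)**.** *Let $d\ge15$, and give all labels the same target.*

*(a) For every large $\eta$, there is a target for which every $1$-minimizer satisfies*
$$\mathcal D(P)\ge c\,\frac{\log\eta}{\eta}.$$
*If the reference is Euclidean Brownian motion started at a point and $V=0$, every $(1/\eta)$-minimizer for this target also satisfies $\mathrm{TV}_\tau(P,P_*)^2\ge c_\tau\log\eta/\eta$, for fixed $\tau\in(0,1)$ and large $\eta$.*

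*(b) Let $1\le\omega(\eta)=o(\log\eta)$. For a dense $G_\delta$ set of targets in $(\mathcal P(B),W_1)$, every family of $1$-minimizers satisfies*
$$\limsup_{\eta\to\infty}\frac{\eta\,\mathcal D(P_\eta)}{\omega(\eta)}=\infty .$$

The proof uses two measures on the union of a plane and a line. They have equal moments through degree five but put different masses on the line. At small scales the penalty barely distinguishes them, while moving mass from the line to the plane saves entropy of order $\log\eta$.

For regular targets, let $\mathcal I(\mu)=4\int_{\mathbb R^d}|\nabla\sqrt f|^2$ be the Fisher information of $\mu=f\,dy$.

**Theorem 5.5** (Optimal rates under finite Fisher information)**.** *Let $d\ge1$ and $\max_k\mathcal I(\mu^k)\le I$. Then $0\le F(P_*)-v(\eta)\le C_I\eta^{-2/(d+3)}$, and every $\gamma$-minimizer satisfies*
$$\eta\,\mathcal D(P)+\mathrm{Hel}^2(P,P_*)\le C_I\big(\eta^{-2/(d+3)}+\gamma\big).$$
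*Conversely, there are $I_0,c>0$ with the following property. For every large $\eta$, there is a common target with $\mathcal I(\mu)\le I_0$ such that*
$$\min\big\{\eta\,\mathcal D(P),\ \mathrm{Hel}^2(P,P_*)\big\}\ge c\,\eta^{-2/(d+3)}$$
*for all $\gamma$-minimizers with $\gamma\le c\,\eta^{-2/(d+3)}$.*

## 6 Discussion

The original penalty theorem allows an abstract reference law and requires reachable targets. Our results require a regular reference and allow unreachable targets. The rates also use bounded data and a positive Sinkhorn weight. Curvature and the learned drift affect only their constants.

For $d<15$, Theorem 5.2 and Proposition 5.3 determine the worst-case endpoint rate for arbitrary targets only up to a logarithm. We leave that gap open. Theorem 5.5 has no such gap. All statements concern continuous path laws, with model and optimization errors entering through $\gamma$.

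## 7 Conclusion

Soft bridges with a smooth reference have a penalty limit even when the hard problem has infinite cost. For the HyRef-SB penalty, the worst-case endpoint error is of order $\log\eta/\eta$ over all bounded targets when $d\ge15$. Under a Fisher-information bound it is of order $\eta^{-1-2/(d+3)}$ in every dimension. Both regimes have matching upper and lower bounds for the path law.

# Appendix

## A Reference Bridges and the Penalty Limit

### A.1 Bridges at every endpoint

We use the usual $h$-transform construction (Fitzsimmons et al., 1993). For $s<t<1$, the Markov property gives
$$p_s(z,y)=\mathbb E_{s,z}[(A_t/A_s)\,p_t(Z_t,y)]$$
for almost every $y$. Assumption 4.1 and dominated convergence extend this to every $y$.

Thus $A_tp_t(Z_t,y)/p(x,y)$ is a continuous mean-one martingale under the reference started at $x$. It defines a law $R^{x,y}$ on $C([0,1))$. Optional stopping at the first time $t\ge\tau$ with $|Z_t-y|\ge\delta$ gives
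$$R^{x,y}\Big(\sup_{\tau\le t<1}|Z_t-y|>\delta\Big)\le\frac{\sup\{p_s(z,y):\tau\le s<1,\ |z-y|\ge\delta\}}{p(x,y)}. \tag{2}$$
The right side tends to zero as $\tau\uparrow1$, locally uniformly in $(x,y)$. Hence $R^{x,y}$ extends to $C([0,1])$ with $Z_1=y$.

If $|G|\le1$ depends only on the path up to time $\tau<1$, then
$$u_G(x,y):=\mathbb E_{R^{x,y}}G=\frac{\mathbb E_x[GA_\tau p_\tau(Z_\tau,y)]}{p(x,y)}. \tag{3}$$
This formula shows that the laws $R^{x,y}$ disintegrate $\widetilde R$. It also bounds every $y$-derivative of $u_G$ on compact sets of $(x,y)$, uniformly in $G$.

### A.2 Reduction to exact bridges

Let $P$ be a $\gamma$-minimizer, and put $P^\circ=(\pi_k\mathrm{SB}^k(\rho^k))_k$. Each component of $P^\circ$ minimizes entropy over a convex set containing $P^k$. Csiszár's (1975) inequality therefore gives $F(P)\ge F(P^\circ)+\beta\,\mathrm{KL}(P\|P^\circ)$. Since $\mathcal D(P)=\mathcal D(P^\circ)$, Pinsker's inequality yields
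$$\mathrm{TV}(P,P^\circ)^2\le\gamma/(2\beta). \tag{4}$$

### A.3 Proof of Theorem 5.1

For any $Q\in\mathcal P_0$ with finite cost,
$$\mathcal D(P_n)\le\mathcal D(Q)+\frac{F(Q)+\gamma_n}{\eta_n}.$$
Thus $\mathcal D(P_n)\to0$. Fix a label. Then $\rho_n\Rightarrow\mu$, so $\Gamma_n:=\Gamma(\nu,\rho_n)\Rightarrow\Gamma:=\Gamma(\nu,\mu)$. By (4), it suffices to treat $\mathrm{SB}(\rho_n)$.

For $h\in C_b(\mathbb R^d)$, let $h_n(x)=\int h\,d\Gamma_n(\cdot\mid x)$. For a large ball $E$, set
$$h_n^E(x)=\frac{\int_Eh(y)p(x,y)b_n(y)\,\rho_n(dy)}{\int_Ep(x,y)b_n(y)\,\rho_n(dy)}.$$
These functions are uniformly bounded and locally equicontinuous, because $\log p$ is uniformly continuous on compact sets. Also,
$$\|h_n-h_n^E\|_{L^1(\nu)}\le2\|h\|_\infty\,\rho_n(E^c).$$
Tightness and the Arzelà–Ascoli theorem make $(h_n)$ relatively compact in $L^1(\nu)$. Since $\Gamma_n\Rightarrow\Gamma$, its only possible limit is $\int h\,d\Gamma(\cdot\mid x)$.

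Apply this to a countable convergence-determining family. Every subsequence then has a further subsequence along which $\Gamma_n(\cdot\mid x)\Rightarrow\Gamma(\cdot\mid x)$ for $\nu$-almost every $x$. For fixed $x$, the functions $u_G(x,\cdot)$ are uniformly bounded and equicontinuous, so their integrals converge uniformly in $G$. Dominated convergence in $x$ proves convergence in $\mathrm{TV}_\tau$.

By (2) and tightness of $(\Gamma_n)$, the path oscillation on $[\tau,1]$ tends to zero in probability as $\tau\uparrow1$, uniformly in $n$. Weak convergence on $C([0,1])$ follows.

It remains to check the assumptions for (1). By Lemma B.1 below, $e(\rho_n,\mu)\to0$ implies convergence in a Gaussian or Laplace kernel norm. Both kernels have positive spectral densities, so the characteristic functions converge in $L^2_{\rm loc}$. Integrals of Schwartz functions therefore converge. Since $\mu$ is a probability measure, $\rho_n\Rightarrow\mu$.

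Now take $\widehat P$ with $J_1(\widehat P)<\infty$, and a bounded, compactly supported probability density $\mu'$. From a starting point with $|x|\le N$, use the law $\int R^{x,y}\mu'(dy)$. From other starting points, use $\widehat P(\cdot\mid Z_0=x)$. The resulting law has finite cost. As $N\to\infty$, its terminal marginal tends weakly to $\mu'$, and also in $W_1$ if $\lambda_2>0$. Let $\mu'$ tend to $\mu$ in the same sense. Weak continuity of MMD and Lemma B.1 show that the infimum of $\mathcal D$ is zero. ∎

## B Endpoint Discrepancies and Path Stability

Put $m=(d+1)/2$ and $\kappa(x,y)=e^{-|x-y|/\varepsilon}$. Write $\kappa\sigma=\int\kappa(\cdot,y)\,\sigma(dy)$.

The Fourier transform of $e^{-a|x|}$ is $c_da(a^2+|\xi|^2)^{-m}$. Hence the reproducing kernel Hilbert space $\mathcal H$ of $\kappa$ is $H^m(\mathbb R^d)$, with an equivalent norm. Its dual norm on measures is $\|\sigma\|_*^2=\iint\kappa\,d\sigma\,d\sigma$. The same formula shows that $2\kappa-\kappa^2$ is positive definite. The product and inclusion theorems of Aronszajn (1950) then give
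$$\|uw\|_{\mathcal H}\le\sqrt2\,\|u\|_{\mathcal H}\|w\|_{\mathcal H},\qquad\|u\sigma\|_*\le\sqrt2\,\|u\|_{\mathcal H}\|\sigma\|_*. \tag{5}$$

We use two further standard facts.

**Composition.** For $\Phi\in C_c^\infty((0,\infty))$, extended by zero, the map $u\mapsto\Phi(u)$ is bounded and Lipschitz on bounded subsets of $H^m$. This holds because $m>d/2$ (Runst & Sickel, 1996, Chapter 5).

**Contraction.** Suppose a kernel $q$ satisfies $C^{-1}\le q\le C$ on a product of balls. Then $T_\rho g=-\log\int q(\cdot,y)e^{g(y)}\rho(dy)$ contracts oscillation by the factor $\theta=1-C^{-2}$. Indeed, its derivative is minus a Markov kernel whose rows all dominate $C^{-2}$ times one probability measure.

### B.1 Comparison with a Sobolev norm

**Lemma B.1.** *On measures with finite first moments, $e$ is $W_1$-Lipschitz in each argument and*
$$S_\varepsilon(\rho,\mu)\ge\frac{\varepsilon}{16}\|\rho-\mu\|_*^2 .$$
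*If both measures are supported in a fixed ball, then $e(\rho,\mu)\le C\|\rho-\mu\|_*^2$.*

*Proof.* Gluing couplings and applying data processing shows that $\mathrm{OT}_\varepsilon$ is 1-Lipschitz in each marginal. Gaussian MMD is bounded, and is at most $CW_1$ because its unit ball is uniformly Lipschitz. This proves the Lipschitz assertion. Comparing spectral densities also gives $\mathrm{MMD}\le C\|\cdot\|_*$. By approximation, it now suffices to treat $S_\varepsilon$ for compactly supported measures.

Entropic duality (Feydy et al., 2019) states that
$$\varepsilon^{-1}\mathrm{OT}_\varepsilon(\rho,\mu)=\max_{f,g}\Big\{\int f\,d\rho+\int g\,d\mu+1-\langle e^f\rho,e^g\mu\rangle_*\Big\}.$$
Maximizers can be chosen with $e^{-f}=\kappa(e^g\mu)$ and $e^{-g}=\kappa(e^f\rho)$ everywhere, and with $f=g$ when $\rho=\mu$.

*Lower bound.* Let $f_\rho,f_\mu$ be the two symmetric potentials, and put $\sigma=e^{f_\rho}\rho$ and $\sigma'=e^{f_\mu}\mu$. Then $\|\sigma\|_*=\|\sigma'\|_*=1$. Testing the dual problem with $(f_\rho,f_\mu)$ gives
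$$S_\varepsilon(\rho,\mu)\ge\tfrac\varepsilon2\|\sigma-\sigma'\|_*^2,$$
as in Séjourné et al. (2019). Moreover,
$$\rho-\mu=(\kappa\sigma)(\sigma-\sigma')+\big(\kappa(\sigma-\sigma')\big)\sigma'.$$
By (5), $\|\rho-\mu\|_*\le2\sqrt2\|\sigma-\sigma'\|_*$, which proves the claim.

*Upper bound.* Put $\delta=\|\rho-\mu\|_*$. Choose optimal $(f,g)$ for $(\rho,\mu)$ that agree at one point of the ball. They are uniformly bounded there, since they are $(1/\varepsilon)$-Lipschitz and $\langle e^f\rho,e^g\mu\rangle_*=1$. Hence $e^{-f}$ and $e^{-g}$ are bounded in $\mathcal H$.

By composition, $e^g$ agrees on the ball with a bounded element of $\mathcal H$. Thus $\|e^g(\rho-\mu)\|_*\le C\delta$, and $|T_\mu g-T_\rho g|\le C\delta$ on the ball. Since $f=T_\mu g$ and $g=T_\rho f$, contraction gives
$$\operatorname{osc}(f-g)\le C\delta+\theta\operatorname{osc}(f-g).$$
Therefore $|f-g|\le C\delta$ on the ball, and
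$$\|e^{-f}-e^{-g}\|_{\mathcal H}=\|e^g(\mu-\rho)+(e^g-e^f)\rho\|_*\le C\delta.$$
By composition again, $f-g$ agrees on the ball with a function of $\mathcal H$-norm at most $C\delta$. Finally, test both self-transport problems with the pair $(f,g)$. Their exponential terms equal one, so
$$S_\varepsilon(\rho,\mu)\le\frac\varepsilon2\int(f-g)\,d(\rho-\mu)\le C\delta^2.\qquad∎$$

In particular, when $\lambda_2>0$,
$$\sum_k\pi_k\|\rho^k-\mu^k\|_*^2\le C\,\mathcal D(P). \tag{6}$$

### B.2 Stability before the terminal time

**Lemma B.2.** *Let $\nu,\mu$ be supported in $B$. For every probability measure $\rho$ on $\mathbb R^d$ and every $\tau<1$,*
$$\mathrm{TV}_\tau(\mathrm{SB}(\rho),\mathrm{SB}(\mu))\le C_\tau\|\rho-\mu\|_*.$$

*Proof.* Put $\delta=\|\rho-\mu\|_*$. Choose a smooth cutoff $0\le\chi\le1$, equal to one on $B$ and supported in a ball $B'$. With $z=\int\chi\,d\rho$, we have $1-z=\int\chi\,d(\mu-\rho)\le C\delta$. We may therefore assume $z\ge1/2$.

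The coupling $\Gamma'=\chi(y)\Gamma(\nu,\rho)/z$ is within $C\delta$ of $\Gamma(\nu,\rho)$ in total variation. Its marginals satisfy
$$\mathrm{TV}(\nu',\nu)\le C\delta,\qquad\|\rho'-\mu\|_*=z^{-1}\|\chi(\rho-\mu)+(1-z)\mu\|_*\le C\delta.$$
It retains the product form. Write
$$\Gamma:=\Gamma(\nu,\mu)=e^{\varphi\oplus\psi}p\,\nu\otimes\mu,\qquad\Gamma'=e^{\varphi'\oplus\psi'}p\,\nu'\otimes\rho'.$$
Extend the potentials through the marginal equations, and normalize $\varphi,\varphi'$ to vanish at one point of $B$. All four are uniformly bounded on $B'$. Since $e^{-\psi}=\int p(x,\cdot)e^{\varphi(x)}\nu(dx)$, every derivative of $\psi$ is uniformly bounded on compact sets.

With the potentials held fixed, replacing $\nu$ by $\nu'$ or $\mu$ by $\rho'$ thus changes each marginal equation by at most $C\delta$. Contraction on $B'$ gives
$$\operatorname{osc}(\psi'-\psi)\le\theta\operatorname{osc}(\varphi'-\varphi)+C\delta,\qquad\operatorname{osc}(\varphi'-\varphi)\le\theta\operatorname{osc}(\psi'-\psi)+C\delta.$$
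The normalization and the equations for $\psi,\psi'$ now give $|\varphi'-\varphi|+|\psi'-\psi|\le C\delta$ on $B'$.

In $\int u_G\,d(\Gamma'-\Gamma)$, replace $\varphi',\psi',\nu'$ by $\varphi,\psi,\nu$, at a cost of $C\delta$. What remains is the integral against $\rho'-\mu$ of
$$y\longmapsto e^{\psi(y)}\int u_G(x,y)p(x,y)e^{\varphi(x)}\nu(dx).$$
By (3), a cutoff of this function has $\mathcal H$-norm at most $C_\tau$, uniformly in $G$. ∎

## C Rates for Arbitrary Targets

Let $E$ be a fixed ball, and write $\mathrm{Ent}(\rho)=\int\rho\log\rho$. For a density $\rho$ supported in $E$, the law $P=\iint R^{x,y}\nu(dx)\rho(dy)$ satisfies
$$\mathrm{KL}(P\|\widetilde R)=\mathrm{Ent}(\rho)-\iint\log p\,d\nu\,d\rho\le\mathrm{Ent}(\rho)+C. \tag{7}$$
The terminal marginal of $\widetilde R$ has mass at most one and bounded density on $E$. So, for any $P$ with terminal marginal $\rho$ and any continuous $f$ supported in $E$, the variational formula for entropy gives
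$$\mathrm{KL}(P\|\widetilde R)\ge\int f\,d\rho-\log\Big(1+C\int_Ee^f\,dy\Big). \tag{8}$$

### C.1 Proof of Theorem 5.2

Convolve each target with the uniform law on a ball of radius $1/\eta$. The resulting density is at most $C\eta^d$ and lies within $1/\eta$ of the target in $W_1$. Equation (7) and Lemma B.1 give $v(\eta)\le\beta d\log\eta+C$.

The endpoint bound follows from $F\ge0$. The path bound follows from (4), (6), and Lemma B.2. ∎

### C.2 Proof of Proposition 5.3

Fix a label with atoms $y_i$. Let $0\le\chi\le1$ be smooth, with $\chi(0)=1$ and support in a centered ball whose translates to the atoms are disjoint. For $2^N\le\eta<2^{N+1}$, set
$$f(y)=(d+1)\log2\,\sum_i\sum_{j=1}^N\chi\big(2^j(y-y_i)\big).$$
Then $f=(d+1)N\log2$ at every atom. Summing over dyadic annuli gives $\int_Ee^f\le C2^N$. Since $m-d/2=1/2$, scaling gives $\|f\|_{\mathcal H}\le C\sum_{j\le N}2^{j/2}\le C\sqrt\eta$.

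By (6) and (8), every $P$ with finite objective satisfies
$$J_\eta(P)\ge\beta d\log\eta-C-C\sqrt{\eta\mathcal D(P)}+\eta\mathcal D(P)\ge\beta d\log\eta-C'.$$
Together with Theorem 5.2, this proves the value estimate.

Evaluate a $1$-minimizer of $J_\eta$ at the weights $M\eta$, with $M>1$, and $\eta/2$. This gives
$$\frac{v(M\eta)-v(\eta)-1}{M-1}\le\eta\mathcal D(P)\le2\big(v(\eta)-v(\eta/2)+1\big).$$
Taking $M$ to be a large constant completes the proof. ∎

### C.3 A moment-matching construction

**Lemma C.1.** *Let $d\ge15$, let $B_0\subset B$ be an open ball, and let $0<w\le1$. Let $\mu_b\in\mathcal P(B)$ have a bounded density vanishing on $B_0$. For every large $\eta$, there are $\mu'\in\mathcal P(B_0)$ and $\phi_\eta\in C_c^\infty(B_0)$ with the following properties. The functions $\phi_\eta$ are bounded in every Sobolev norm, uniformly in $\eta$. For the common target $\mu=(1-w)\mu_b+w\mu'$, every $1$-minimizer satisfies*
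$$\int\phi_\eta\,d(\mu-\bar\rho)\ge c\sqrt{\frac{\log\eta}{\eta}},\qquad\bar\rho=\sum_k\pi_k\rho^k. \tag{9}$$
*The constants may depend on $B_0,w,\mu_b$.*

*Proof.* **Step 1: equal moments.** Let $\varpi$ have density $(1+L_5)/2$ on $[-1,1]$, where $L_5$ is the fifth Legendre polynomial. Its first and third moments vanish, its second moment is $1/3$, and its fifth moment is nonzero.

Let $q(Y)=Y^3+a_2Y^2+a_1Y+a_0$ be the cubic orthogonal polynomial of $\frac18\delta_0+\frac12\varpi$. We claim that $q(0)\ne0$. If $a_0=0$, orthogonality to $1$ gives $a_2=0$. Orthogonality to $Y^2$ then forces the fifth moment to vanish, a contradiction.

Gauss quadrature gives a positive measure $\sigma$ on the three zeros of $q$ with the same moments as $\frac18\delta_0+\frac12\varpi$ through degree five. Its mass is $5/8$.

Use coordinates $(X,Y)\in\mathbb R^2\times\mathbb R$. Let $U_s$ be the uniform law on the centered disc of radius $s$, and let $O$ be the uniform law on the circle $|X|^2=2/3$. With $\vartheta=\sqrt{1-r^2}$, define
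$$M=\tfrac38\,O\otimes\delta_0+\delta_0\otimes\sigma,\qquad N_r=\tfrac12\,U_\vartheta\otimes\mathrm{Unif}[-r,r]+\tfrac12\,U_r\otimes\varpi_\vartheta,$$
where $\varpi_\vartheta$ is the dilation of $\varpi$ by $\vartheta$.

The probability measures $M$ and $N_0$ have equal moments through degree five. Mixed monomials vanish on both supports, and powers of $Y$ agree by quadrature. Monomials in $X$ agree by rotational invariance, since both measures give $|X|^2$ and $|X|^4$ the integrals $1/4$ and $1/6$.

The moments of $N_r$ through degree three do not depend on $r$. Those of odd degree vanish, and the quadratic ones are fixed by $\vartheta^2+r^2=1$. The moments of degrees four and five change by $O(r^2)$.

**Step 2: a competitor.** Center $B_0$ at the origin, and fix a smooth probability density $\zeta$ on $\mathbb R^{d-3}$ with small support. Dilate $M$ and $N_r$ by $r$ and take their products with $\zeta$. Call the results $\mu_r$ and $\rho_r$. For small $r$, both are supported in a fixed compact subset of $B_0$.

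Averaging against $\zeta$ maps $H^m(\mathbb R^d)$ boundedly into $H^m(\mathbb R^3)$. The latter space embeds in $C_b^6$, because $m\ge8>6+3/2$. Taylor expansion and Step 1 give
$$\|\rho_r-\mu_r\|_*\le C(r^4r^2+r^5r^2+r^6)\le Cr^6.$$

Put $L=\log(1/r)$. The two components of $\rho_r$ have densities at most $Cr^{-4}$ and $Cr^{-5}$. By convexity, $\mathrm{Ent}(\rho_r)\le\frac92L+C$.

Take $\mu'=\mu_r$, and use $(1-w)\mu_b+w\rho_r$ in (7). With Lemma B.1, this gives
$$v(\eta)\le\tfrac92\beta wL+C+C_0\eta r^{12}.$$
Choose $r$ so that $C_0\eta r^{12}=\beta wL/16$. Then $r^{12}\asymp\log\eta/\eta$, and every $1$-minimizer satisfies
$$F(P)\le\tfrac{73}{16}\beta wL+C. \tag{10}$$

**Step 3: a test function.** Let $h=1-q^2/q(0)^2$. Then $h\le1$, $h(0)=0$, and $h=1$ on the support of $\sigma$. Define a polynomial $g_r$ in the first three coordinates by
$$g_r(rX,rY)=4L+Lh(Y)-|X|^2\big(1+Y^2/r^2\big).$$
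It has degree six and coefficients $O(Lr^{-6})$. Direct integration gives
$$\int g_r\,d\mu_r=\tfrac{37}{8}L-\tfrac14,\qquad\int_{\mathbb R^3}e^{g_r}=\frac{\pi}{r}\int_{\mathbb R}e^{Lh(Y)}\frac{r^2}{r^2+Y^2}\,dY. \tag{11}$$
On $|Y|\le1/L$ we have $Lh(Y)\le C$, so this range contributes at most $Cr$ to the last integral. On the remaining range $e^{Lh}\le1/r$, so the contribution is at most $2rL$. Thus $\int_{\mathbb R^3}e^{g_r}\le CL$.

Let $f=\chi g_r$, where $0\le\chi\le1$ is a fixed cutoff in $C_c^\infty(B_0)$ equal to one on the supports of the $\mu_r$. Since $e^f\le1+e^{g_r}$, inequalities (8) and (10) give
$$\int f\,d\bar\rho\le\tfrac{73}{16}wL+\log L+C.$$
By (11), $\int f\,d\mu=\frac{74}{16}wL-w/4$. Hence $\int f\,d(\mu-\bar\rho)\ge wL/32$ for large $\eta$. The function $\phi_\eta=r^6f/L$ has the required properties. ∎

### C.4 Proof of Theorem 5.4

**(a)** Take $w=1$ in Lemma C.1. Equations (6) and (9) give the endpoint bound.

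For the path bound, put $\delta_\eta=\sqrt{\log\eta/\eta}$. Theorem 5.2 gives $\|\mu-\bar\rho\|_*\le C\delta_\eta$. The part of $\phi_\eta$ with frequencies above $T$ has $\mathcal H$-norm at most $C/T$. For a large fixed $T$, inequality (9) therefore implies
$$\sup_{|\xi|\le T}\big|\widehat\mu(\xi)-\widehat{\bar\rho}(\xi)\big|\ge c\,\delta_\eta.$$
Translate the starting point to zero. Under any mixture of Brownian bridges, $Z_\tau$ is $\tau Z_1$ plus an independent Gaussian of fixed variance. Testing with $e^{i\xi\cdot Z_\tau/\tau}$ gives $\mathrm{TV}_\tau(P^\circ,P_*)\ge c_\tau\delta_\eta$. By (4), replacing $P^\circ$ with a $(1/\eta)$-minimizer costs only $O(\eta^{-1/2})=o(\delta_\eta)$.

**(b)** Write $v_\mu$ for the value with common target $\mu$. By Lemma B.1, $v_\mu(\eta)$ is $W_1$-continuous in $\mu$. Hence
$$\mathcal O_n=\{\mu:\ v_\mu(2\eta)-v_\mu(\eta)>n\,\omega(\eta)\text{ for some }\eta>n\}$$
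is open.

Bounded densities that vanish on some small ball are dense in $\mathcal P(B)$. Fix such a density $\mu_b$ and an arbitrarily small $w$, and apply Lemma C.1 at weight $2\eta$. The resulting target is within $w\operatorname{diam}B$ of $\mu_b$. A $1$-minimizer $P$ of $J_{2\eta}$ gives
$$v_\mu(2\eta)-v_\mu(\eta)\ge\eta\mathcal D(P)-1\ge c\log\eta-1.$$
This exceeds $n\omega(\eta)$ for large $\eta$, so $\mathcal O_n$ is dense.

By Baire's theorem, $\bigcap_n\mathcal O_n$ is a dense $G_\delta$. Every $1$-minimizer of $J_\eta$ satisfies $\eta\mathcal D(P_\eta)\ge v_\mu(2\eta)-v_\mu(\eta)-1$, which proves the claim on this set. ∎

## D Rates under Finite Fisher Information

### D.1 A smoothing estimate

Let $\mathsf k$ be the probability density proportional to $e^{-\sqrt{1+|y|^2}}$, and put $\mathsf k_\ell=\ell^{-d}\mathsf k(\cdot/\ell)$. Its derivatives satisfy $|\partial^j\mathsf k_\ell|\le C_j\ell^{-|j|}\mathsf k_\ell$.

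**Lemma D.1.** *Every probability density $f$ satisfies $\mathrm{KL}(f\|f*\mathsf k_\ell)\le C\ell^2\mathcal I(f)$.*

*Proof.* Put $g=f*\mathsf k_\ell$ and $\Psi(s,t)=s\log(s/t)-s+t$. Let $f^\square$ be the average of $f$ on each cube of a grid of side $\ell$. Then $g\ge cf^\square$ for some $c\in(0,1)$. The logarithmic Sobolev inequality on a cube gives
$$\int\Psi(f,f^\square)\le C\ell^2\mathcal I(f).$$
Convexity gives
$$\int(\sqrt f-\sqrt g)^2\le\int\mathsf k_\ell(z)\,\big\|\sqrt f-\sqrt{f(\cdot-z)}\big\|_2^2\,dz\le C\ell^2\mathcal I(f).$$
Where $f\le e^2g/c$, we have $\Psi(f,g)\le C(\sqrt f-\sqrt g)^2$. Elsewhere $f>g$ and $f>e^2f^\square$, so
$$\Psi(f,g)\le f\log\frac{f}{cf^\square}\le Cf\Big(\log\frac f{f^\square}-1\Big)\le C\Psi(f,f^\square).$$
Integrating proves the lemma. ∎

### D.2 An approximate terminal multiplier

Fix a smooth, compactly supported cutoff $0\le\chi\le1$, equal to one on the unit neighborhood of $B$.

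**Lemma D.2.** *Let $\mu=f\,dy$ be supported in $B$ and have finite entropy. Let $0<t\le1$, and let $\tilde f$ be a probability density with $\int_{\{\chi<1\}}\tilde f\le Ct$. Suppose that*
$$N=1+\|\chi\log(1+\tilde f/t)\|_{H^m}$$
*is finite. Then, with $S=\mathrm{SB}(\mu)$, every path law $P$ with marginals $\nu,\rho$ satisfies*
$$\tfrac12\mathrm{Hel}^2(P,S)\le\mathrm{KL}(P\|\widetilde R)-\mathrm{KL}(S\|\widetilde R)+2\,\mathrm{KL}(f\|\tilde f)+Ct+CN\|\rho-\mu\|_*.$$

*Proof.* Write $S=a(Z_0)b(Z_1)f(Z_1)\widetilde R$, with $1/b(y)=\int a(x)p(x,y)\,\nu(dx)$ for all $y$. As in Lemma B.2, we can normalize so that $\log a$ is bounded on $B$ and all derivatives of $\log b$ are locally bounded, uniformly in the target. Also $\int b^{-1}dy\le C$.

Set
$$\psi=\log t+\chi\log\big(b(1+\tilde f/t)\big),\qquad g=e^\psi/b,\qquad z=\int g.$$
Then $\|\psi-\log t\|_{\mathcal H}\le CN$. On $\{\chi=1\}$ we have $g=t+\tilde f$. On $\{0<\chi<1\}$ we have $g\le C(t+\tilde f)$, and elsewhere $g=t/b$. Hence $z\le1+Ct$.

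The measure $Q=z^{-1}a(Z_0)e^{\psi(Z_1)}\widetilde R$ is a probability law, and
$$\Delta:=\mathrm{KL}(S\|Q)=\mathrm{KL}(f\|g/z)\le\mathrm{KL}(f\|\tilde f)+Ct.$$
Since $P$ and $S$ have the same initial law,
$$\mathrm{KL}(P\|\widetilde R)-\mathrm{KL}(S\|\widetilde R)=\mathrm{KL}(P\|Q)-\Delta+\int\psi\,d(\rho-\mu).$$
Combine this identity with $\frac12\mathrm{Hel}^2(P,S)\le\mathrm{KL}(P\|Q)+\Delta$. ∎

### D.3 Proof of Theorem 5.5

**Upper bounds.** Each target has finite entropy by the Sobolev inequality. For $0<\ell\le1$, apply Lemma D.2 with $\tilde f=f*\mathsf k_\ell$ and $t=\ell^2$. Chebyshev's inequality verifies the tail condition.

The function $\log(1+\tilde f/t)$ is at most $C\log(e/\ell)$, and its derivatives of order $j\ge1$ are at most $C_j\ell^{-j}$. Its cutoff therefore has $H^j$ norm at most $C_j\ell^{-j}$ for every integer $j\ge1$. Interpolation gives $N\le C\ell^{-m}$.

Sum over labels, using Lemma D.1 and (6). For every $P\in\mathcal P_0$ and $0<\ell\le1$,
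$$\frac\beta2\mathrm{Hel}^2(P,P_*)\le F(P)-F(P_*)+C_I\ell^2+C\ell^{-m}\sqrt{\mathcal D(P)}. \tag{12}$$
The last term is at most $\frac\eta2\mathcal D(P)+C\ell^{-2m}/\eta$. Choose $\ell=\eta^{-1/(d+3)}$, so that $\ell^{-2m}/\eta=\ell^2$. Then
$$\frac\beta2\mathrm{Hel}^2(P,P_*)+\frac\eta2\mathcal D(P)\le J_\eta(P)-F(P_*)+C_I\eta^{-2/(d+3)}.$$
Since $v(\eta)\le F(P_*)$, both upper bounds follow.

**Lower bounds.** Choose two disjoint balls in $B$, with centers $y_0,y_1$ and radius $r_0$. Put $n=d+6$, and let $f_i$ be the probability density proportional to $(r_0^2-|y-y_i|^2)_+^n$. For a unit vector $\mathbf e$, define
$$\bar f=(1-\ell^2)f_0+\ell^2f_1,\qquad f=\bar f+\tfrac12\ell^2f_1\sin\frac{\mathbf e\cdot(y-y_1)}{\ell}.$$
By symmetry, both are probability densities. Call their laws $\bar\mu$ and $\mu$, and take $\mu$ as the common target.

The gradient of $\sqrt f$ is bounded uniformly in $\ell$, so $\mathcal I(\mu)\le I_0$. Modulation by frequency $1/\ell$ maps $H^m$ into $H^{-m}$ with norm at most $C\ell^m$. For small $\ell$, we therefore have
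$$\|\mu-\bar\mu\|_*\le C\ell^{m+2},\qquad\mathrm{Hel}^2(\mu,\bar\mu)\ge c_0\ell^2, \tag{13}$$
where the second bound follows by averaging the oscillation.

Let $\bar P=(\pi_k\mathrm{SB}^k(\bar\mu))_k$. Choose $\ell$ by $\eta\ell^{2m+2}=s$, where $s>0$ is a small constant. By (13) and Lemma B.1, a $\gamma$-minimizer with $\gamma\le s\ell^2$ satisfies
$$F(P)-F(\bar P)+\eta\mathcal D(P)\le\eta\mathcal D(\bar P)+\gamma\le Cs\ell^2. \tag{14}$$

Apply Lemma D.2 to the target $\bar\mu$, with $\tilde f=\bar f$ and $t=\ell^3$. For $|j|\le\lceil m\rceil$, we have $|\partial^jf_i|\le Cf_i^{1-|j|/n}$. Hence the derivatives of $\log(1+\bar f/t)$ of order $1\le|j|\le\lceil m\rceil$ are at most $C\ell^{-3|j|/n}\le C\ell^{-|j|/2}$. Thus $N\le C\ell^{-m/2}$. Using (6), (13), (14), and Young's inequality,
$$\begin{aligned}\frac\beta2\mathrm{Hel}^2(P,\bar P)&\le Cs\ell^2-\eta\mathcal D(P)+C\ell^3+C\ell^{-m/2}\big(\sqrt{\mathcal D(P)}+\ell^{m+2}\big)\\&\le C\big(s\ell^2+\ell^3+s^{-1}\ell^{m+2}+\ell^{2+m/2}\big).\end{aligned}$$
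For small fixed $s$ and large $\eta$, this gives $\mathrm{Hel}^2(P,\bar P)\le c_0\ell^2/4$. Data processing and (13) give $\mathrm{Hel}^2(\bar P,P_*)\ge c_0\ell^2$. By the triangle inequality,
$$\mathrm{Hel}^2(P,P_*)\ge c_0\ell^2/4.$$

Finally, apply (12) at scale $c_1\ell$. Since $F(P)-F(P_*)\le\gamma\le s\ell^2$,
$$\frac{\beta c_0}{8}\ell^2\le s\ell^2+Cc_1^2\ell^2+C(c_1\ell)^{-m}\sqrt{\mathcal D(P)}.$$
For sufficiently small $s$ and $c_1$, we obtain $\mathcal D(P)\ge c\ell^{2m+4}$, and hence $\eta\mathcal D(P)\ge cs\ell^2$. Since $\ell^2\asymp\eta^{-2/(d+3)}$, both lower bounds follow. ∎
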